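# The price of alternation for the conic Blackwell algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

SP-CBA⁺, due to Grand-Clément and Kroer, is a parameter-free algorithm for convex-concave saddle-point problems in which two Blackwell regret minimizers take turns. Its $O(1/\sqrt T)$ rate has been proved for objectives that are affine in one variable. We determine what happens for other objectives. On an explicit strongly convex-concave quartic, no number of iterations brings the duality gap below $1/600$ from all starting points. The exact worst-case gap has order $\min\{1,\sqrt{\log(eT/\delta)/T}\}$, where $\delta$ is the relative size of the first nonzero aggregate payoff, and no post-processing of the run improves it. Even a single run on a continuously differentiable problem can fail to be $O(1/\sqrt T)$. These last two lower bounds also hold for regret matching⁺. We then add one line to the algorithm, with no new parameter, and obtain a uniform $O(1/\sqrt T)$ rate on all Lipschitz convex-concave problems. The change has no effect when the objective is affine in the minimizing variable. It uses one more partial gradient, and we prove that some extra information is necessary.

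## 1 Introduction

We study parameter-free methods for the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),\tag{1}$$

with $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ convex and compact, and $F$ convex-concave and Lipschitz. A candidate solution is judged by its duality gap,

$$\operatorname{Gap}(\hat x,\hat y)=\max_{y\in\mathcal Y}F(\hat x,y)-\min_{x\in\mathcal X}F(x,\hat y).$$

**The conic Blackwell algorithm.** Grand-Clément and Kroer [7] built the regret minimizer CBA⁺ from Blackwell approachability [2] and the conic reduction of [1]. It carries the ideas of regret matching⁺ (RM⁺) [14] from the simplex to general convex sets. It has no step size, and it is scale-free: multiplying all losses by a positive constant leaves its decisions unchanged. If two players run CBA⁺ simultaneously on (1), their averages have gap $O(\kappa L/\sqrt T)$ after $T$ iterations. Here $\kappa$ bounds the decisions and $L$ bounds the subgradients.

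**Alternation.** In practice the players take turns, which is much faster. The resulting method, with linear averaging, is SP-CBA⁺. Under alternation, small regret does not by itself imply a small gap [6]. One must also control the terms

$$e_t=F(x_{t+1},y_t)-F(x_t,y_t).\tag{2}$$

Burch, Moravčík and Schmid [3] proved that $e_t\le0$ for RM⁺ in matrix games. Theorem 3.6 of [7] gives a strict version for CBA⁺, assuming that $F$ is affine in $x$. Every experiment in [7] is affine in one of the variables. However, the algorithm is proposed for all of (1), and the abstract of [7] states the $O(1/\sqrt T)$ rate without this restriction.

We ask whether the restriction matters. *Is alternation still safe when neither player has a linear objective?*

### 1.1 Our Contributions

- *No uniform rate.* We give one polynomial problem such that, for every $T$, an open set of starting points has gap above $1/600$ after $T$ iterations (Theorem 3.1). The reason is that SP-CBA⁺, read backward in time, can turn into best-response dynamics, and these can cycle.
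- *The exact rate.* If the first nonzero aggregate payoff has norm at least $\delta L$, the worst-case gap is $\Theta(\kappa L\min\{1,\sqrt{\log(eT/\delta)/T}\})$ (Theorems 3.4 and 3.5). The lower bound uses one variable per player and holds for every way of extracting a solution from the run.
- *Failure along a single run.* On a continuously differentiable problem, each run has gap $o(\sqrt{\log T/T})$, and this cannot be improved (Theorem 3.6). Thus $O(1/\sqrt T)$ is false even with a constant that depends on the problem and the starting point.
- *A parameter-free repair.* Lengthening the aggregate payoff after an overshoot gives gap at most $21\kappa L/\sqrt T$ on every instance of (1) (Theorem 4.1). Runs on problems affine in $x$ are unchanged. No repair with these two properties can rely only on the gradients that SP-CBA⁺ observes (Theorem 4.2).

To our knowledge, no upper or lower bound was known for SP-CBA⁺ outside the affine case. The regret of conic Blackwell algorithms is now well understood [8], but our examples show that regret is not the obstacle. Recent analyses of alternating regret matching [10, 12, 13] concern bilinear games. The bounds for predictive variants in [12, 13] involve the first nonzero regret vector; for SP-CBA⁺ on (1), we prove that such a dependence is unavoidable and find its order. Work on alternating regret [9, 15, 18] allows convex losses and shows that other learners benefit from alternation.

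Several of our tools have precedents. Farina et al. [5] identified the instability of RM⁺ near the origin, and removed it by keeping the regret vector above a chosen threshold. Zhang, Anagnostides and Sandholm [17] read the norm of that vector as an inverse step size. Our upper bound uses a logarithmic sum familiar from AdaGrad [16], and our lower bounds use a resisting oracle [11]. Our safeguard follows the principle behind AdaHedge [4], which increases regularization by the error just incurred.

## 2 Repeated game framework and the conic Blackwell algorithm

All norms are Euclidean, and $\kappa>0$ is the largest norm of a point of $\mathcal X$ or $\mathcal Y$. We call $F$ *$L$-Lipschitz* if it is $L$-Lipschitz in each variable and the partial subgradients returned by the oracle have norm at most $L$. We call $F$ *$\beta$-smooth* if $\nabla_xF(\cdot,y)$ is $\beta$-Lipschitz for every $y$. The oracle returns partial gradients whenever they exist. We write $[a]^+=\max\{a,0\}$.

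**CBA⁺.** Let $\mathcal C=\operatorname{cone}(\{\kappa\}\times\mathcal X)$. The learner holds a decision $x$ and an aggregate payoff $u$, which is a nonnegative multiple of $(\kappa,x)$. On receiving a loss $f$, it computes

$$v=(\langle f,x\rangle/\kappa,\,-f),\qquad u^+=\pi_{\mathcal C}(u+v),\tag{3}$$

where $\pi_{\mathcal C}$ is the orthogonal projection. If $u^+\ne0$, the new decision is defined by $u^+=\alpha^+(\kappa,x^+)$ with $\alpha^+>0$. Otherwise $x^+=x$. We project the first payoff like all the others, since the analysis in [7] requires every aggregate to lie in $\mathcal C$.

**SP-CBA⁺.** The players start from $(x_1,y_1)$ with aggregates $u_0=0$ and $w_0=0$. Iteration $t$ has two steps.

1. The first player applies (3) to $f_t\in\partial_xF(x_t,y_t)$. This gives the payoff $v_t$, the aggregate $u_t$ and the decision $x_{t+1}$.
2. The second player applies (3) on $\mathcal Y$ to the loss $-g_t$, where $g_t\in\partial_yF(x_{t+1},y_t)$. This gives $w_t$ and $y_{t+1}$.

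The output $(\bar x_T,\bar y_T)$ is the average of $(x_{t+1},y_t)$, $t\le T$, with weights $\theta_t=t+1$. We write $r_t=\|u_t\|$.

The *record* at time $T$ is the list of all decisions and subgradients from the first $T$ iterations. An *output rule* is any map from records to $\mathcal X\times\mathcal Y$. Weighted averages and the last iterate are examples.

We need two lemmas, both proved in Appendix A. They are variants of the arguments for Theorems 3.3, 3.5 and 3.6 of [7].

**Lemma 2.1.** *If $\|f\|\le L$, the update (3) has the following properties.*

1. *The vector $u^+-u-v$ has nonnegative inner product with every point of $\mathcal C$. So does every point of $\mathcal C$.*
2. *$\|u^+-u\|^2\le\|u^+\|^2-\|u\|^2\le2L^2$.*
3. *$\|u^+\|\,\|x^+-x\|\le2\kappa\|u^+-u\|$.*
4. *$\langle f,x^+-x\rangle\le-\|u^+\|\,\|x^+-x\|^2/(3\kappa)$.*

**Lemma 2.2.** *SP-CBA⁺ satisfies*

$$\operatorname{Gap}(\bar x_T,\bar y_T)\le\frac2T\Big(\sqrt2\,\kappa\|u_T\|+\sqrt2\,\kappa\|w_T\|+\sum_{t=1}^T[e_t]^+\Big).$$

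*The bound remains valid if each $u_t$ is multiplied by a factor of at least $1$ after its update.*

## 3 Alternation beyond linear objectives

### 3.1 A polynomial problem with no rate of convergence

Let $\mathcal X=\mathcal Y=[-1,1]\times[0,1]$, so that $\kappa=\sqrt2$. For $x=(a,\xi)$ and $y=(b,\eta)$, set

$$F(x,y)=\frac{a^2+\xi^2}2-ab-q(b)-\frac{\eta^2}2,\qquad q(b)=\frac{b^4}2+\frac{b^3}6+\frac{b^2}4-\frac b8.\tag{4}$$

Since $q''(b)=6b^2+b+\frac12\ge\frac{11}{24}$, this function is strongly convex-concave. It is also $5$-Lipschitz.

**Theorem 3.1.** *For every $T\ge1$, there is a nonempty open set of starting points from which SP-CBA⁺ on (4) has $\operatorname{Gap}(\bar x_T,\bar y_T)>1/600$.*

The idea is to construct the run from its end. An explicit step, read backward, is an implicit step. If the decisions oscillate, the aggregates shrink geometrically as we go back, so the implicit steps approach exact best responses. Best responses in (4) have an attracting cycle through $\pm\frac12$, and the saddle point is not at the midpoint of that cycle.

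The next lemma describes the backward step. Define

$$D_1(z,z')=-z',\qquad D_t(z,z')=\frac{2(z-z')}{2+z^2}\quad(t\ge2).$$

These functions are bounded by $2$ in absolute value on $[-1,1]^2$.

**Lemma 3.2.** *Let $z_1,\dots,z_{T+1}\in[-1,1]$ and $\alpha_T>0$. Set*

$$\alpha_{t-1}=\alpha_t\,\frac{2+z_tz_{t+1}}{2+z_t^2}\quad(2\le t\le T),\qquad \xi_1=\sqrt{\alpha_1(2+z_1z_2)},\tag{5}$$

*and $\xi_t=0$ for $t\ge2$. Suppose that $\xi_1\le1$. If CBA⁺ starts at $(z_1,\xi_1)$ and receives the losses $(\alpha_tD_t(z_t,z_{t+1}),\xi_t)$, then its decisions are $(z_t,\xi_t)$ and its aggregates are $u_t=\alpha_t(\kappa,z_{t+1},0)$.*

*Proof.* The first payoff is $\alpha_1(\kappa,z_2,0)+(0,0,-\xi_1)$. The two summands are orthogonal, and they lie in $\mathcal C$ and in its polar respectively. Hence $u_1$ is the first summand.

For $t\ge2$, let $\ell=\alpha_tD_t(z_t,z_{t+1})$. Substituting (5) and $\kappa^2=2$ gives

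$$\alpha_{t-1}(\kappa,z_t,0)+(\ell z_t/\kappa,-\ell,0)=\alpha_t(\kappa,z_{t+1},0).$$

This point is already in $\mathcal C$, so the claim follows by induction. ∎

*Proof of Theorem 3.1.* We have $q'(b)=b+(b^2-\frac14)(2b+\frac12)$, and

$$q'(\pm\tfrac12)=\pm\tfrac12,\qquad q''(b)\ge1.4\ \text{ for }\ 0.48\le|b|\le0.52.\tag{6}$$

Let $\sigma_t=(-1)^{T-t}$. Put $a_{T+1}=b_{T+1}=-\frac12$ and $\alpha^x_T=\alpha^y_T=10^{-3}$. For $t=T,\dots,1$, we find $a_t$ and $b_t$ within $0.02$ of $\sigma_t/2$ such that

$$a_{t+1}+q'(b_t)=\alpha^y_tD_t(b_t,b_{t+1}),\qquad a_t-b_t=\alpha^x_tD_t(a_t,a_{t+1}).\tag{7}$$

The numbers $\alpha^x_t$ and $\alpha^y_t$ follow (5) along the sequences $(a_t)$ and $(b_t)$. They stay in $(0,10^{-3}]$ because consecutive terms have opposite signs. Both right-hand sides in (7) are therefore at most $0.002$ in absolute value.

At $b=\sigma_t/2\pm0.018$, the number $q'(b)-\sigma_t/2$ has sign $\pm$ and absolute value at least $0.025$, by (6). By induction, $|a_{t+1}+\sigma_t/2|\le0.02$. The intermediate value theorem gives a solution $b_t$ of the first equation within $0.018$ of $\sigma_t/2$. It then gives a solution $a_t$ of the second within $0.002$ of $b_t$. This completes the construction.

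Define $\xi_t$ and $\eta_t$ from $(a_t)$ and $(b_t)$ as in Lemma 3.2; they are less than $1$. At $x_t=(a_t,\xi_t)$ and $y_t=(b_t,\eta_t)$, we have

$$\nabla_xF(x_t,y_t)=(a_t-b_t,\ \xi_t),\qquad-\nabla_yF(x_{t+1},y_t)=(a_{t+1}+q'(b_t),\ \eta_t).$$

By (7) and Lemma 3.2, these points are the iterates of SP-CBA⁺ from $(x_1,y_1)$.

The weights are nondecreasing and $\sigma_{T+1}=-1$, so $\sum_{t\le T}\theta_t\sigma_{t+1}\le0$. The first coordinate of $\bar x_T$ is thus at most $0.02$. The saddle point is $x^*=y^*=(z^*,0)$, where $z^*+q'(z^*)=0$. Since $0.08+q'(0.08)<0$, we have $z^*>0.08$. Hence

$$\operatorname{Gap}(\bar x_T,\bar y_T)\ge F(\bar x_T,y^*)-F(x^*,y^*)=\tfrac12\|\bar x_T-x^*\|^2>0.0018>\tfrac1{600}.\tag{8}$$

All aggregates of this run from time $1$ on are nonzero. The output at time $T$ is therefore continuous in the starting point near $(x_1,y_1)$, which gives the open set. ∎

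**Remark 3.3.** The other variants in [7] fail in the same way under alternation. The proof allows any positive nondecreasing weights on decisions. For positive payoff weights $\omega_t$, divide the right-hand sides of (7) by $\omega_t$, divide $\xi_1^2$ and $\eta_1^2$ by $\omega_1$, and take $\alpha^x_T=\alpha^y_T=10^{-3}\min_{t\le T}\omega_t$. The variant CBA, which projects only when choosing a decision, keeps the polar part of the first payoff and makes the same decisions.

### 3.2 Convergence bounds for SP-CBA⁺

The runs in Theorem 3.1 begin with exponentially small aggregates. We now show that a long delay requires this. Fix $\delta\in(0,1]$ such that the first nonzero $u_t$, if there is one, has norm at least $\delta L$. Set

$$\Lambda=1+\log(2T/\delta^2),$$

which has the same order as $\log(eT/\delta)$.

**Theorem 3.4.** *Let $F$ be convex-concave and $L$-Lipschitz.*

1. *$\operatorname{Gap}(\bar x_T,\bar y_T)\le12\kappa L\min\{1,\sqrt{\Lambda/T}\}$.*
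2. *If $F$ is $\beta$-smooth, then $\operatorname{Gap}(\bar x_T,\bar y_T)\le8\kappa L/\sqrt T+4\beta\kappa^2\Lambda/T$.*
3. *If $F$ is continuously differentiable, then every run has $\operatorname{Gap}(\bar x_T,\bar y_T)=o(\sqrt{\log T/T})$.*

*Proof.* Lemma 2.1 gives $\|u_T\|,\|w_T\|\le L\sqrt{2T}$. The first two terms in Lemma 2.2 thus contribute at most $8\kappa L/\sqrt T$.

Let $\Delta_t=\|x_{t+1}-x_t\|$, and let $\tau$ be the first index with $u_\tau\ne0$. The first player does not move before iteration $\tau$, so we may assume $\tau\le T$. Statements 2 and 3 of Lemma 2.1 give

$$\sum_{t=1}^T\Delta_t^2\le4\kappa^2\sum_{t=\tau}^T\Big(1-\frac{r_{t-1}^2}{r_t^2}\Big)\le4\kappa^2\Big(1+\log\frac{r_T^2}{r_\tau^2}\Big)\le4\kappa^2\Lambda.$$

By Cauchy–Schwarz, $\sum_t\Delta_t\le2\kappa\sqrt{\Lambda T}$.

For Statement 1, use $e_t\le L\Delta_t$, together with $\Lambda\ge1$ and the trivial bound $\operatorname{Gap}\le4\kappa L$.

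For Statement 2, Lemma 2.1 gives $\langle f_t,x_{t+1}-x_t\rangle\le0$, so $e_t\le\beta\Delta_t^2/2$.

For Statement 3, fix $\varepsilon>0$. The same inequality and the uniform continuity of $\nabla_xF$ give a constant $M$ with $e_t\le\varepsilon\Delta_t+M\Delta_t^2$. The gap is then at most

$$8\kappa L/\sqrt T+4\varepsilon\kappa\sqrt{\Lambda/T}+8M\kappa^2\Lambda/T.$$

Along a fixed run $\Lambda\sim\log T$, and $\varepsilon$ is arbitrary. ∎

### 3.3 Matching lower bounds

We now take $\mathcal X=\mathcal Y=[-1,1]$, so that $\kappa=1$. The cone $\mathcal C$ is a quadrant, and the coordinates $\langle u_t,(1,\pm1)\rangle$ are the thresholded regrets of the two actions $\pm1$. Hence CBA⁺ on this set is exactly RM⁺ with two actions, and both theorems below apply to alternating RM⁺ as well.

**Theorem 3.5.** *There is an absolute constant $c_0>0$ such that the following hold for every output rule, every $T\ge1$ and every $\delta\in(0,1]$.*

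1. *There are a continuously differentiable, $1$-Lipschitz, convex-concave $F$ and a starting point with $\|u_1\|=\|w_1\|\ge\delta$ for which the output at time $T$ has gap at least $c_0\min\{1,\sqrt{\Lambda/T}\}$.*
2. *If $\delta<10^{-4}/(T+1)$ and $\beta\ge15$, there is such an instance that is also $\beta$-smooth and has gap at least $c_0\min\{1,\sqrt{\Lambda/T},\beta\Lambda/T\}$.*

Statement 1 of Theorem 3.4 is therefore tight for all $T$ and $\delta$. A factor $\sqrt{\log T}$ remains even when $\delta=1$.

These instances depend on $T$. Nesting them at different scales gives a single bad run, which starts at the uniform strategies.

**Theorem 3.6.** *For every output rule and every positive sequence $\varepsilon_T\to0$, there is a continuously differentiable convex-concave $F$ on $[-1,1]^2$ with the following property. In the run from $(0,0)$, the output at time $T$ has gap at least $\varepsilon_T\sqrt{\log T/T}$ for infinitely many $T$.*

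Taking linear averaging and $\varepsilon_T=(\log(T+1))^{-1/4}$ gives a problem on which

$$\limsup_{T\to\infty}\sqrt T\,\operatorname{Gap}(\bar x_T,\bar y_T)=\infty.$$

In both proofs we choose the trajectory first and the objective afterward. The players oscillate with amplitude $s$ for $T$ steps, so their aggregates grow by a factor $\exp(O(s^2T))$. For $s$ of order $\min\{1,\sqrt{\Lambda/T}\}$, the losses that drive this motion are small enough to be compatible with convexity. The run reveals nothing about the interval that the players jump over, and we place the saddle point there. The details are in Appendices B to D.

## 4 Safeguarded alternation

### 4.1 The algorithm and its convergence bound

SP-CBA⁺ already visits $(x_{t+1},y_t)$ in order to compute $g_t$. The other partial subgradient at that point reveals whether the first player has overshot. *Safeguarded SP-CBA⁺* inserts the following line after Step 1, with $h_t\in\partial_xF(x_{t+1},y_t)$:

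$$u_t\leftarrow u_t+\mu_t\frac{u_t}{\|u_t\|},\qquad\mu_t=\frac{[\langle h_t,x_{t+1}-x_t\rangle]^+}{2\kappa}.\tag{9}$$

If $u_t=0$, then $\mu_t=0$ and the line is skipped. The decision $x_{t+1}$ is not altered. The method uses none of $L$, $\beta$, $\delta$ or $T$, and it is invariant under rescaling of $F$.

**Theorem 4.1.** *Let $F$ be convex-concave and $L$-Lipschitz. From any starting point, safeguarded SP-CBA⁺ satisfies*

$$\operatorname{Gap}(\bar x_T,\bar y_T)\le\frac{21\kappa L}{\sqrt T}\qquad\text{for all }T\ge1.$$

*If $F$ is affine in $x$, then $\mu_t=0$ for all $t$. If $F$ is $\beta$-smooth, then $\mu_t=0$ from the first time the aggregate has norm at least $3\beta\kappa$ before (9).*

*Proof.* Let $\rho_t$ be the norm of the aggregate before (9), so that $r_t=\rho_t+\mu_t$. With $\Delta_t=\|x_{t+1}-x_t\|$, we have $\mu_t\le L\Delta_t/(2\kappa)\le L$. Statements 2 and 3 of Lemma 2.1 give $\rho_t\mu_t\le\sqrt2L^2$ and $r_{t-1}^2\le\rho_t^2\le r_{t-1}^2+2L^2$. Therefore

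$$r_t^2\le r_{t-1}^2+(3+2\sqrt2)L^2,\qquad\text{so}\qquad r_T\le L\sqrt{6T}.$$

By convexity, $e_t\le\langle h_t,x_{t+1}-x_t\rangle$. Hence $[e_t]^+\le2\kappa\mu_t\le2\kappa(r_t-r_{t-1})$, and these terms sum to at most $2\kappa r_T$. Lemma 2.2 now bounds the gap by

$$\frac{2\kappa L}{\sqrt T}\big(\sqrt{12}+2+2\sqrt6\big)\le\frac{21\kappa L}{\sqrt T}.$$

If $F$ is $\beta$-smooth, Statement 4 of Lemma 2.1 gives

$$\langle h_t,x_{t+1}-x_t\rangle\le\Big(\beta-\frac{\rho_t}{3\kappa}\Big)\Delta_t^2.$$

Since $\rho_t$ is nondecreasing, the last claim follows. The affine case is $\beta=0$. ∎

When function values are cheaper than gradients, the inner product in (9) can be replaced by $e_t$. The proof is the same.

### 4.2 Extra information is necessary

One might hope to detect a bad run from its record alone. The next theorem rules this out. We return to $\mathcal X=\mathcal Y=[-1,1]\times[0,1]$.

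**Theorem 4.2.** *For every $T\ge1$, there are two $5$-Lipschitz convex-concave functions and a starting point from which SP-CBA⁺ has the same record at time $T$ on both. One function is affine in $x$. On the other, $\operatorname{Gap}(\bar x_T,\bar y_T)>1/600$.*

Consequently, a deterministic method that sees only the record, and agrees with SP-CBA⁺ on all problems affine in $x$, has no uniform rate for (1).

*Proof.* Let $z_{T+1}=-0.52$, and define $z_t$ backward by $q'(z_t)=-z_{t+1}$. By (6), the signs alternate and

$$\tfrac12<|z_1|<\dots<|z_{T+1}|.$$

Apply (5) with $\alpha_T=1$, and let $\ell_t=\alpha_tD_t(z_t,z_{t+1})$. Then $\ell_t$ has the sign of $z_t$. Moreover $\alpha_{t-1}\le\frac79\alpha_t$, while $|D_t(z_t,z_{t+1})|$ is at most $1$ for all $t$ and at least $0.88$ for $t\ge2$. Thus $|\ell_t|$ is strictly increasing. Piecewise linear interpolation gives a strongly convex $\varphi$ with $\varphi'(z_t)=\ell_t$ for $t\le T$.

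With $F$ from (4) and a small $\varepsilon>0$, let

$$F_\varepsilon(x,y)=F(x,y)+\varepsilon^4\varphi(a)-\varepsilon\varphi(b).$$

Start at $x_1=(z_1,\varepsilon^2\xi_1)$ and $y_1=(z_1,\sqrt\varepsilon\,\xi_1)$. Apply Lemma 3.2 to the two players, with $\alpha_T=\varepsilon^4$ and $\alpha_T=\varepsilon$ respectively. It shows that $x_t=y_t=(z_t,0)$ for $t\ge2$, that $f_t=O(\varepsilon^2)$, and that $g_t=-(\varepsilon\ell_t,\eta_t)$, where $\eta_t$ is the second coordinate of $y_t$. The estimate (8) applies to this trajectory, so its gap for $F_\varepsilon$ is at least $0.0018-O(\varepsilon)$.

Hermite interpolation gives a polynomial map $A:\mathbb R\to\mathbb R^2$ with $A(z_t)=f_t$ and $A'(z_t)=0$ for $t\le T$, whose coefficients are $O(\varepsilon^2)$. Set

$$\tilde F(x,y)=\langle A(b),x\rangle-\varepsilon\varphi(b)-\eta^2/2.$$

This function is affine in $x$. For small $\varepsilon$ it is concave in $y$, since $\varphi$ is strongly convex, and both $\tilde F$ and $F_\varepsilon$ are $5$-Lipschitz. It returns the same $f_t$ and $g_t$ along the run. ∎

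## 5 Conclusion

The linearity assumption in the analysis of SP-CBA⁺ cannot be dropped. Without it every run still converges, but there is no uniform rate, and alternation costs a factor of order $\sqrt{\log(eT/\delta)}$ in the worst case. The safeguard (9) removes this cost and leaves the affine case intact.

Our results concern the worst case. By Theorem 3.4, a constant gap after many iterations requires an exponentially small first aggregate, so there is no conflict with the good performance reported in [7]. It would be interesting to know whether quadratic objectives are safe without (9), and whether a similar safeguard works for the local learners of counterfactual regret minimization with nonlinear payoffs.

## Appendix A. Proofs for Section 2

*Proof of Lemma 2.1.* Let $p=u^+-u-v$. By Moreau's decomposition, $-p$ lies in the polar of $\mathcal C$ and $\langle p,u^+\rangle=0$. Also $\kappa^2+\langle x,x'\rangle\ge0$ for all $x,x'\in\mathcal X$. This proves Statement 1.

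Since $\langle v,u\rangle=0$, we have $\langle u^+-u,u\rangle=\langle p,u\rangle\ge0$. This is the first inequality of Statement 2. The second follows from $\|u^+\|^2\le\|u+v\|^2=\|u\|^2+\|v\|^2$ and $\|v\|^2\le2L^2$.

Statements 3 and 4 are trivial if $u^+=0$, so assume otherwise. The linear map $(s,z)\mapsto z-sx/\kappa$ has norm at most $\sqrt2$. It sends $u$ to $0$ and $u^+$ to $\alpha^+(x^+-x)$. Thus

$$\alpha^+\|x^+-x\|\le\sqrt2\,\|u^+-u\|.$$

Statement 3 follows because $\alpha^+\ge\|u^+\|/(\sqrt2\kappa)$. Finally,

$$\alpha^+\langle f,x-x^+\rangle=\langle v,u^+-u\rangle=\|u^+-u\|^2+\langle p,u\rangle\ge\tfrac12(\alpha^+)^2\|x^+-x\|^2.$$

Dividing by $\alpha^+$ and using $2\sqrt2\le3$ gives Statement 4. ∎

*Proof of Lemma 2.2.* Fix $x\in\mathcal X$ and let $U_t=\langle u_t,(\kappa,x)\rangle$. By Statement 1 of Lemma 2.1, $U_t\ge0$ and

$$\langle f_t,x_t-x\rangle=\langle v_t,(\kappa,x)\rangle\le U_t-U_{t-1}.$$

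Lengthening $u_t$ preserves this inequality. Since the weights increase, summation by parts gives

$$\sum_{t\le T}\theta_t\langle f_t,x_t-x\rangle\le\theta_TU_T\le\sqrt2\,\kappa\theta_T\|u_T\|.$$

The second player satisfies the analogous bound. Convexity and concavity give

$$F(x_{t+1},y)-F(x,y_t)\le\langle g_t,y-y_t\rangle+e_t+\langle f_t,x_t-x\rangle.$$

Average this inequality with the weights $\theta_t$, apply Jensen's inequality, and use $\sum_{t\le T}\theta_t\ge T\theta_T/2$. ∎

## Appendix B. Tools for the lower bounds

In the remaining appendices, $\mathcal X=\mathcal Y=[-1,1]$.

**Steering one learner.** Suppose CBA⁺ starts at $z_1<1$ and receives a loss $\ell_1<0$. Its payoff is $\frac{|\ell_1|}2[(1-z_1)(1,1)-(1+z_1)(1,-1)]$, so

$$z_2=1,\qquad r_1=|\ell_1|(1-z_1)/\sqrt2.\tag{10}$$

For $z,z'\in[0,1]$, define

$$d(z,z')=\frac{z-z'}{1+zz'},\qquad\psi(z,z')=\frac{d(z,z')}{\sqrt{1+z^2}}.$$

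We have $(1,z)+d(z,z')(z,-1)=\frac{1+z^2}{1+zz'}(1,z')$. Hence, for $t\ge2$, the loss

$$\ell_t=r_{t-1}\psi(z_t,z_{t+1})\tag{11}$$

moves the learner from $z_t$ to any chosen $z_{t+1}\in[0,1]$, and $r_t^2=r_{t-1}^2(1+d(z_t,z_{t+1})^2)$. An equivalent identity for RM⁺ appears in [10, Lemma 8]. On $[0,1]^2$, direct computation gives

$$\frac{|z-z'|}{2\sqrt2}\le|\psi|\le|d|\le|z-z'|,\qquad|\partial_z\psi|\le3,\qquad-2\le\partial_{z'}\psi<0.\tag{12}$$

A *spiral* with center $m$, width $s$ and length $N$, starting at time $t_0\ge2$, is the sequence

$$z_t=m+(-1)^ts\Big(2-\frac{t-t_0}N\Big),\qquad t_0\le t\le t_0+N.$$

**Lemma B.1.** *Suppose a spiral lies in $[0,1]$ and $r_{t_0-1}e^{9s^2N}\le\gamma/64$. Let $c=\gamma s$. Then its $N$ losses (11) have sign $(-1)^t$ and satisfy*

$$|\ell_t|\le c/16,\qquad|\ell_{t+2}-\ell_t|\le c/N.$$

*Proof.* Each step has $|d|\le4s$. All aggregate norms along the spiral are thus at most $\rho=r_{t_0-1}e^{8s^2N}$, and $\rho(1+s^2N)\le\gamma/64$. This gives $|\ell_t|\le4s\rho\le c/16$.

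Next, $r_{t+1}-r_{t-1}\le16s^2\rho$ and $|z_{t+2}-z_t|=2s/N$. By (12),

$$|\ell_{t+2}-\ell_t|\le\rho\,(64s^3+10s/N)\le c/N.\qquad∎$$

**A local coupling.** Define $\chi$ and $H$ by $\chi(0)=H(0)=0$ and

$$\chi'(z)=\min\{1,[4-|z|]^+\},\qquad H'(z)=4\operatorname{sign}(z)(1-\chi'(z)).$$

Let $G(x,y)=H(x)-H(y)-\chi(x)\chi(y)$. The derivative $\partial_xG$ equals $-4$ for $x\le-4$, equals $-\chi(y)$ for $|x|\le3$, and equals $4$ for $x\ge4$. It is affine in $x$ between these regions. Since $|\chi|\le4$, it is nondecreasing with slope at most $8$. In the same way, $\partial_yG$ is nonincreasing in $y$.

For $c=\gamma s$, the *block*

$$G_{m,s,\gamma}(x,y)=\gamma s^2\,G\Big(\frac{x-m}s,\frac{y-m}s\Big)$$

is therefore continuously differentiable, convex-concave, $4c$-Lipschitz and $8\gamma$-smooth. It also has the following properties.

- It equals $-\gamma(x-m)(y-m)$ when $|x-m|\le3s$ and $|y-m|\le3s$.
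- Its $x$-derivative is $4c\operatorname{sign}(x-m)$ when $|x-m|\ge4s$.
- Its $y$-derivative is $-4c\operatorname{sign}(y-m)$ when $|y-m|\ge4s$.

**Steering both players.** Our objectives have the form

$$F(x,y)=\int_0^xP-\int_0^yQ+\Phi(x,y),\tag{13}$$

where $\Phi$ is a sum of blocks and $P,Q$ are continuous and nondecreasing. Suppose the losses $\ell_t$ make CBA⁺ play the sequence $z_t$, and that

$$P(z_t)=\ell_t-\partial_x\Phi(z_t,z_t),\qquad Q(z_t)=\ell_t+\partial_y\Phi(z_{t+1},z_t).\tag{14}$$

By induction, SP-CBA⁺ from $(z_1,z_1)$ then has $x_t=y_t=z_t$ and $f_t=-g_t=\ell_t$. Its record depends only on $(z_t)$ and $(\ell_t)$.

Finally, if $(z^*,z^*)$ is a saddle point, then

$$\operatorname{Gap}(\hat x,\hat y)\ge\int_{z^*}^{\hat x}\partial_xF(x,z^*)\,dx.\tag{15}$$

## Appendix C. Proof of Theorem 3.5

We first construct an instance at a prescribed scale.

**Proposition C.1.** *Let $N=T+1$, $0<s\le1/6$, $c>0$ and $\gamma=c/s$. Let $r>0$ satisfy $re^{9s^2N}\le\gamma/64$, and assume either* (a) *$r=8\sqrt2\,c$ or* (b) *$r\le cs$. For every output rule, there are an $8c$-Lipschitz, $15\gamma$-smooth function of the form (13) and a starting point with $\|u_1\|=\|w_1\|=r$ for which the output at time $T$ has gap at least $cs/8$.*

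*Proof.* Let $m=1-2s$ and $\Phi=G_{m,s,\gamma}$. Take the spiral with center $m$, width $s$ and length $N$ starting at $t_0=2$, so that $z_2=1$. Define its losses by (11) with $r_1=r$. We specify $P$ and $Q$ at finitely many knots and interpolate linearly.

*The spiral.* For $2\le t\le N+1$, condition (14) reads

$$P(z_t)=\ell_t+\gamma(z_t-m),\qquad Q(z_t)=\ell_t-\gamma(z_{t+1}-m).$$

By Lemma B.1, $(-1)^tP(z_t)$ and $(-1)^tQ(z_t)$ lie in $[c,3c]$. From $t$ to $t+2$, each decreases by an amount in $[c/N,3c/N]$. The slopes between these knots therefore lie in $[\gamma/2,3\gamma/2]$. We also set $P=Q=-4c$ on $[-1,m-4s]$.

*The first step.* In case (a), let $z_1=-1$ and $\ell_1=-8c$. Then (14) already holds for $t=1$, and (10) gives $r_1=r$.

In case (b), let $z_1=m-3s$ and $\ell_1=-\sqrt2\,r/(5s)$. Again $r_1=r$. To satisfy (14), we add the knot values

$$P(z_1)=\ell_1-3c,\qquad Q(z_1)=\ell_1-2c.$$

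Since $|\ell_3|\le4\sqrt2\,sr\le|\ell_1|\le c$, each of these lies between $-4c$ and the corresponding value at $z_3$. In both cases, the slopes to the left of $z_3$ lie in $[0,3\gamma]$.

*The saddle point.* The record is now fixed, and so is the output $(\hat x,\hat y)$. Choose $z^*\in\{m-s/2,\,m+s/2\}$ with $|\hat x-z^*|\ge s/2$. Add the knot

$$P(z^*)=-Q(z^*)=\gamma(z^*-m).$$

Its two neighboring knots are at distance at least $s/2$. The slope of $P$ toward a neighbor $z_t$ is $\gamma+|\ell_t|/|z_t-z^*|$, which lies in $[\gamma,2\gamma]$. The corresponding slopes of $Q$ lie in $[0,7\gamma]$.

Thus $P$ and $Q$ are nondecreasing, bounded by $4c$ and $7\gamma$-Lipschitz. This gives the stated regularity of $F$. We also have $\nabla F(z^*,z^*)=0$. The function $\partial_xF(\cdot,z^*)$ is nondecreasing and has slope at least $\gamma$ within distance $s/2$ of $z^*$. By (15), the gap is at least $\gamma s^2/8=cs/8$. ∎

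*Proof of Theorem 3.5.* Let $N=T+1$. We distinguish two cases.

*Case 1: $\delta\ge10^{-4}/N$.* Take $c=1/8$, $r=\sqrt2$ and $s=10^{-3}\sqrt{\log N/N}$. Then

$$se^{9s^2N}\le10^{-3}<\frac1{512\sqrt2},$$

so case (a) of Proposition C.1 applies. The gap is at least $s/64$. Since $r\ge\delta$ and $\Lambda\le33\log N$, this proves Statement 1 in this case.

*Case 2: $\delta<10^{-4}/N$.* Let $\beta\in[15,\infty]$, and take

$$r=\delta,\qquad s=\tfrac16\min\Big\{1,\sqrt{\log(1/\delta)/N}\Big\},\qquad c=\min\{1/8,\ \beta s/15\}.$$

Then $\gamma\ge3/4$, and

$$re^{9s^2N}\le\delta^{3/4}\le10^{-3}\le\gamma/64,\qquad cs=\gamma s^2\ge\frac1{48N}\ge r.$$

Case (b) of Proposition C.1 gives a $1$-Lipschitz, $\beta$-smooth instance with gap at least $\min\{s/64,\beta s^2/120\}$. Here $\Lambda\le4\log(1/\delta)$, so Statement 2 follows. The choice $\beta=\infty$ gives Statement 1. ∎

## Appendix D. Proof of Theorem 3.6

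**The trajectory.** Stage $0$ consists of the times $1$ and $2$, with $z_1=0$, $z_2=1$ and $\ell_1=-\sqrt2$. By (10), $r_1=1$. All later losses are given by (11). Set $s_0=1$, $\gamma_0=0$, $m_1=1/2$, $t_1=3$ and $T_0=1$.

For $k\ge1$ and an integer $N_k\ge2$, define

$$c_k=\frac{s_{k-1}}{1000},\quad s_k=\sqrt{\frac{\log N_k}{36N_k}},\quad\gamma_k=\frac{c_k}{s_k},\quad t_{k+1}=t_k+N_k,\quad T_k=t_{k+1}-2.$$

We choose $N_k$ so large that

$$s_k\le\frac{s_{k-1}}{16},\quad\gamma_k\ge2\gamma_{k-1},\quad\sqrt2\,r_{T_{k-1}}N_k^{1/4}\le\frac{\gamma_k}{64},\quad\frac{c_ks_k}{32}\ge\varepsilon_{T_k}\sqrt{\frac{\log T_k}{T_k}}.\tag{16}$$

This is possible because $c_k$, $t_k$ and $r_{T_{k-1}}$ are fixed by the earlier stages, and $\varepsilon_T\to0$.

Stage $k$ consists of the times $t_k\le t<t_{k+1}$. During this stage, $z_t$ follows the spiral with center $m_k$, width $s_k$ and length $N_k$ that starts at $t_k$. The final point of that spiral is replaced by the first point of stage $k+1$.

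Stages $0,\dots,k$ determine the record at time $T_k$, and hence the output $(\hat x_k,\hat y_k)$. We choose the next center $m_{k+1}=m_k\pm s_k/2$ so that $|\hat x_k-m_{k+1}|\ge s_k/2$.

The intervals $I_k=[m_k-4s_k,m_k+4s_k]$ are nested. Indeed $I_1\subset[\frac14,\frac34]$, and $I_{k+1}\subset[m_k-\frac34s_k,\,m_k+\frac34s_k]$ for $k\ge1$. Let $z^*$ be their common point. The even terms of $(z_t)$ decrease strictly to $z^*$, and the odd terms increase strictly to $z^*$.

**The losses.** Each $\ell_t$ has sign $(-1)^t$. Every point of stage $k\ge0$ is at distance at least $s_k/4$ from $I_{k+1}$. Since all aggregate norms are at least $1$, (12) gives

$$|\ell_t|\ge s_k/12\ge80c_{k+1}\qquad\text{in stage }k\ge0.\tag{17}$$

We have $r_{t_k-1}\le\sqrt2\,r_{T_{k-1}}$, so Lemma B.1 applies to each spiral by (16). Replacing the final point shortens the last step, and by (12) this only decreases the absolute value of the last loss. Therefore

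$$|\ell_t|\le c_k/16,\qquad|\ell_{t+2}|\le|\ell_t|+c_k/N_k\qquad\text{within stage }k\ge1.\tag{18}$$

**The objective.** Let $\Phi=\sum_{k\ge1}G_{m_k,s_k,\gamma_k}$. The series converges in $C^1([-1,1]^2)$ because $c_{k+1}\le c_k/16$. Put

$$\Gamma_k=\sum_{j\le k}\gamma_j,\qquad\nu_k=4\sum_{j>k}c_j,\qquad\zeta_k=\sum_{j>k}\gamma_j(z^*-m_j).$$

Then $\gamma_k\le\Gamma_k\le2\gamma_k$ and $|\zeta_k|\le c_{k+1}\le\nu_k\le5c_{k+1}$.

Let $t$ be in stage $k$. At the two points appearing in (14), the blocks with $j\le k$ are in their bilinear region. The point $z_t$ lies outside $I_j$ for every $j>k$. So (14) becomes

$$P(z_t)=\zeta_0+(-1)^tA_t,\qquad Q(z_t)=-\zeta_0+(-1)^tB_t,$$

where

$$\begin{aligned}A_t&=|\ell_t|+\Gamma_k|z_t-z^*|-\nu_k-(-1)^t\zeta_k,\\ B_t&=|\ell_t|+\Gamma_k|z_{t+1}-z^*|-\nu_k+(-1)^t\zeta_k.\end{aligned}$$

By (17),

$$A_t\ge\Gamma_k|z_t-z^*|+74c_{k+1},\qquad B_t\ge74c_{k+1}.\tag{19}$$

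For $k\ge1$, both distances to $z^*$ are at most $3s_k$, so (18) gives

$$A_t,\,B_t\le7c_k.\tag{20}$$

We claim that $A_{t+2}\le A_t$ and $B_{t+2}\le B_t$. If $t+2$ is in stage $k+1$, this follows from (19) and (20). Otherwise, the distance terms fall by at least $2\Gamma_ks_k/N_k\ge2c_k/N_k$, while the loss term rises by at most $c_k/N_k$. This proves the claim. Moreover, $A_t$ and $B_t$ are positive and tend to $0$.

We can now define $P$ and $Q$ by linear interpolation between the points $z_t$. We set $P(z^*)=\zeta_0$ and $Q(z^*)=-\zeta_0$, and take both functions constant on $[-1,0]$. They are continuous and nondecreasing. The function $F$ in (13) is thus continuously differentiable and convex-concave, and it produces the prescribed run. Since $\nabla\Phi(z^*,z^*)=(-\zeta_0,-\zeta_0)$, the point $(z^*,z^*)$ is a saddle point.

**The gap.** Fix $k\ge1$ and consider the two intervals

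$$\{x:\ s_k/4\le|x-m_{k+1}|\le s_k/2\}.$$

Each lies between a knot $z_t$ of stage $k$ and the adjacent knot $z_{t+2}$ of stage $k+1$. By (19) and (20), the slope of $P$ there is

$$\frac{A_t-A_{t+2}}{|z_t-z_{t+2}|}\ge\Gamma_k\ge\gamma_k.$$

Since $\Phi$ is convex in $x$, the function $\partial_xF(\cdot,z^*)$ also has slope at least $\gamma_k$ on both intervals. One of them lies between $z^*$ and $\hat x_k$. By (15) and (16),

$$\operatorname{Gap}(\hat x_k,\hat y_k)\ge\frac{\gamma_k}2\Big(\frac{s_k}4\Big)^2=\frac{c_ks_k}{32}\ge\varepsilon_{T_k}\sqrt{\frac{\log T_k}{T_k}}.$$

This holds for every $k\ge1$. ∎
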